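# Convergence Thresholds of the Fixed Point Algorithm for Light-Tailed Multivariate Generalized Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator (MLE) of the scatter matrix of a multivariate generalized Gaussian distribution (MGGD) is commonly computed by a normalized fixed point recursion. This recursion is a contraction when the shape parameter satisfies $\beta<2$, and other algorithms are used beyond that value. This paper determines when it converges for $\beta>2$, with $N$ samples in dimension $p$. For any data in general position, convergence from every initialization is impossible if $\beta>2+p/2$, if $\beta>1+(N-1)/(p-1)$, or if $N\le 2p-2$. The main result is that, for data drawn from the model, there is no other obstruction in the two standard asymptotic regimes. For fixed $p$ and large $N$, the recursion converges from every initialization if and only if $\beta<2+p/2$. When $p\to\infty$ and $N/p\to\alpha$, this property has a sharp threshold at $\alpha=\max(2,\beta-1)$.

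## I. Introduction

MGGDs are elliptical distributions whose tails are governed by a shape parameter $\beta$ [2]. The value $\beta=1$ gives the Gaussian law. Smaller values give the heavy tails used to model wavelet coefficients, and larger values approach the uniform law on an ellipsoid.

Pascal, Bombrun, Tourneret and Berthoumieu [1] eliminated the scale parameter from the likelihood and obtained a normalized fixed point (FP) recursion for the scatter matrix. They proved that it converges from every initialization when $\beta\in(0,1)$. Their proof uses the fact that the recursion preserves the Loewner order, and it does not extend to large $\beta$. The MLE itself exists and is unique for every $\beta>0$ [3], [4].

Later analyses stop at $\beta=2$. The FP equation also defines the $\ell_{2\beta}$ Lewis weights of the data. Cohen and Peng [5, Lemma 3.2] showed that the recursion is $|\beta-1|$-Lipschitz in the logarithms of the weights, which proves convergence for $\beta<2$. Related contraction arguments appear in [6]. For $\beta>2$, Dang, Browne and McNicholas [7] report divergence in all their simulations of an FP scheme. Other algorithms have been designed for this range, based on Riemannian averaging [8] or convex optimization [9], [10]. Most recently, Padmanabhan [11] proved that a damped recursion contracts a Kullback–Leibler divergence by the factor $1-1/\beta$ for every $\beta>1$.

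The loss of a contraction bound does not imply divergence, and to our knowledge the actual range of convergence of the algorithm of [1] has not been studied. This paper gives three obstructions that hold for every sample. It then proves that they are sharp for random samples, both in fixed dimension and when $N$ is proportional to $p$. The admissible range of $\beta$ turns out to grow linearly with $p$ and with $N/p$. For a given $\beta$, the asymptotic convergence factor tends to zero as these quantities grow.

Section II defines the model and the recursion. Section III states the results, and Section IV reduces them to five propositions, which are proved in the appendices. Section V gives examples and Section VI concludes.

## II. Problem formulation

### A. Definitions

The centered MGGD on $\mathbb R^p$ with scatter matrix $M$, scale $m$ and shape $\beta$ has a density proportional to
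$$\exp\left(-\frac{(x^TM^{-1}x)^\beta}{2m^\beta}\right),\qquad \operatorname{Tr}M=p.$$
Throughout the paper,
$$N>p\ge2,\qquad \beta>2,\qquad t=\beta-1>1.$$

### B. Stochastic representation

The probabilistic results concern i.i.d. elliptical vectors
$$x_i=R_i\,\Sigma^{1/2}\theta_i,\tag{1}$$
where $\Sigma$ is positive definite, $\theta_i$ is uniform on the unit sphere, and $R_i>0$ is independent of $\theta_i$. An MGGD with shape $\beta_0$ is obtained when $R_i^{2\beta_0}$ is gamma distributed with shape $p/(2\beta_0)$ [2]. The value $\beta$ used in the algorithm need not equal $\beta_0$.

### C. Scatter matrix estimation for known $\beta$

Let $\mathcal D$ be the set of positive definite $p\times p$ matrices. For $M\in\mathcal D$, put
$$y_i=x_i^TM^{-1}x_i,\qquad F(M)=\sum_{i=1}^N y_i^{\,t}\,x_ix_i^T .$$
The recursion of [1] is
$$M_{k+1}=T(M_k),\qquad T(M)=\frac{p\,F(M)}{\operatorname{Tr}F(M)}.\tag{2}$$
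If the sample spans $\mathbb R^p$, then $F$ has exactly one FP $M_*\in\mathcal D$ [4], [5, Corollary 4.2]. Since $F$ is homogeneous of degree $-t$, the only FP of $T$ is the MLE $\widehat M=pM_*/\operatorname{Tr}M_*$.

**Remark II.1.** If the scale is held fixed, one iterates a constant multiple of $F$. That map has the eigenvalue $-t<-1$ along the ray of its FP, so it is unstable for every $\beta>2$. Recursion (2) removes this instability.

**Remark II.2.** Up to scalar factors, (2) is equivariant under invertible linear maps of the data. We may therefore take $\Sigma=I$ in all proofs.

## III. Statements of the main results

### A. Notations

As in [1], the sample is assumed to satisfy the following condition, which holds almost surely under (1).

* $(H)$: any $p$ of the vectors $x_i$ are linearly independent.

The recursion is called *globally convergent* if $M_k\to\widehat M$ for every $M_0\in\mathcal D$. Its *convergence factor* $\varrho$ is the spectral radius of the differential of $T$ at $\widehat M$.

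The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. The vector of ones is $\mathbf 1$. We write "w.h.p." for "with probability tending to one".

### B. Contributions

**Theorem III.1 (every sample).** Assume $(H)$.

(a) One has
$$\varrho\ \ge\ (\beta-1)\max\left(\frac{2}{p+2},\ \frac{p-1}{N-1}\right).\tag{3}$$

(b) If $\varrho>1$, the set of $M_0$ for which $M_k\to\widehat M$ has Lebesgue measure zero. In particular, this holds if $\beta>2+p/2$ or $\beta>1+(N-1)/(p-1)$.

(c) If $N\le2p-2$, the condition number of $M_k$ tends to infinity for all $M_0$ in a nonempty open set.

The next two theorems show that these obstructions are sharp.

**Theorem III.2 (fixed dimension).** Fix $p$, and let $x_1,x_2,\dots$ follow (1) with $\mathbb E R_1^{2\beta}<\infty$.

(a) If $\beta<2+p/2$, then almost surely the recursion is globally convergent for all sufficiently large $N$, and $\varrho\to2(\beta-1)/(p+2)$.

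(b) If $\beta\ge2+p/2$, then almost surely $\varrho>1$ for every $N>p$.

**Theorem III.3 (large dimension).** Let $p\to\infty$ and $N/p\to\alpha\in(1,\infty)$, with $\beta$ fixed. Let the samples follow (1), with $\max_iR_i/\min_iR_i\to1$ in probability.

(a) If $\alpha>\beta-1$, then $\varrho\to(\beta-1)/\alpha$ in probability, and w.h.p. the recursion started at the sample covariance matrix converges to $\widehat M$.

(b) If $\alpha>\max(2,\beta-1)$, then w.h.p. the recursion is globally convergent.

(c) If $\alpha<\max(2,\beta-1)$, then for all large $p$ the recursion is almost surely not globally convergent.

**Remark III.1.** By the moment and concentration properties of the gamma law, every MGGD with fixed shape $\beta_0$ satisfies the assumptions of both theorems. In the statements on global convergence, the initialization may depend on the data and may be arbitrarily ill-conditioned.

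**Remark III.2.** Inequality (3) follows from a trace and rank argument, as does Welch's bound [12]. The inequality $N\le2p-2$ says that the sample splits into two parts, neither of which spans $\mathbb R^p$. This is the failure of the complement property of real phase retrieval [13].

## IV. Proof outline

### A. Proof of Theorem III.1

Let $\mathcal L$ be the linear span of the matrices $x_ix_i^T$, and put $r=\dim\mathcal L$ and $d=p(p+1)/2$. The map $T$ takes its values in the manifold $\mathcal M=\{M\in\mathcal L\cap\mathcal D:\operatorname{Tr}M=p\}$.

**Proposition IV.1.** The map $T:\mathcal D\to\mathcal M$ is a submersion, and its restriction to $\mathcal M$ is a local diffeomorphism. The differential of this restriction at $\widehat M$ has $r-1$ negative eigenvalues, with sum $-t(p-1)$. The eigenvalues of $DF(M_*)$ on the space of symmetric matrices are these numbers, the number $-t$, and $d-r$ zeros.

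*Proof.* See Appendix A.

Thus $\varrho\ge t(p-1)/(r-1)$. Since $r\le\min(N,d)$ and $d-1=(p-1)(p+2)/2$, part (a) follows.

For (b), we follow the argument used for gradient descent in [15]. If $\varrho>1$, the center-stable manifold theorem [14, Theorem III.7] shows that the points of $\mathcal M$ whose orbits stay in a small neighborhood of $\widehat M$ lie in a $C^1$ disc of positive codimension. Every orbit converging to $\widehat M$ enters this disc. Preimages of null sets under submersions are null, and a countable union over the entrance time proves (b).

If $N\le2p-2$, split the indices into nonempty sets $S_0,S_1$ of size at most $p-1$, and put
$$L_0(M)=\frac{\min_{i\in S_0}y_i}{\max_{i\in S_1}y_i},\qquad L_1(M)=\frac{\min_{i\in S_1}y_i}{\max_{i\in S_0}y_i}.$$

**Proposition IV.2.** The function $L_0$ is unbounded on $\mathcal D$. There is a constant $C$, depending on the sample, such that
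$$L_1(T(M))\ge L_0(M)^t/C,\qquad L_0(T(M))\ge L_1(M)^t/C .$$

*Proof.* See Appendix A.

On the nonempty open set $\{L_0(M_0)^{t-1}>2C\}$, the sequence $L_0(M_0),L_1(M_1),L_0(M_2),\dots$ at least doubles at each step. Each term is at most a fixed multiple of the corresponding condition number. This proves (c). ∎

### B. Proof of Theorem III.2

Put $\kappa=2t/(p+2)$. Let $g$ be a standard Gaussian vector in $\mathbb R^p$. For $a\in(0,\infty)^p$ and $i\ne j$, define
$$a_i'=\frac1{\mathbb E\left[g_i^2\left(\sum_ka_kg_k^2\right)^t\right]},\qquad \langle a\rangle_{ij}=\frac{\sum_ka_k+2a_i+2a_j}{p+4}.$$

**Proposition IV.3.** One has $a_i<a_j$ if and only if $a_i'>a_j'$. Suppose that $a_i$ is the largest or the smallest entry of $a$, and that $a_j$ is the nearest entry different from $a_i$. Then
$$\frac{|a_i'-a_j'|}{\langle a'\rangle_{ij}}\le\kappa\,\frac{|a_i-a_j|}{\langle a\rangle_{ij}}.\tag{4}$$

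*Proof.* See Appendix B.

Assume $\kappa<1$. Let $\mathcal S$ be the compact set of positive semidefinite matrices of trace one. For $A\in\mathcal S$, let $U_N(A)$ be the inverse of $N^{-1}\sum_i(x_i^TAx_i)^tx_ix_i^T$, rescaled to trace one. This is (2) in the variable $A\propto M^{-1}$. Define $U$ in the same way from the expectation, which is positive definite on $\mathcal S$ and proportional to $\mathbb E[(g^TAg)^tgg^T]$.

The summands and their derivatives in $A$ are continuous on $\mathcal S$ and bounded by a multiple of $\|x_i\|^{2\beta}$. By the uniform strong law of large numbers, almost surely $U_N$ is defined on $\mathcal S$ for large $N$, and $U_N\to U$ in $C^1(\mathcal S)$.

The map $U$ commutes with orthogonal conjugation and acts on eigenvalues by $a\mapsto a'$, up to scale. Let $\Delta$ be the simplex of diagonal matrices in $\mathcal S$, and put $\Omega=\bigcap_kU^k(\Delta)$. By compactness $U(\Omega)=\Omega$, and all elements of $\Omega$ are positive definite.

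Suppose that some $a\in\Omega$ is not constant, and choose $i,j$ as in Proposition IV.3. The point $a$ has an infinite backward orbit in $\Omega$. Since $U$ reverses the order of the entries, the same pair $i,j$ is admissible all along this orbit. The ratios in (4) never exceed $p+4$. Hence $|a_i-a_j|/\langle a\rangle_{ij}\le\kappa^k(p+4)$ for every $k$, a contradiction. The compact sets $U^k(\mathcal S)$ therefore decrease to $\{I/p\}$.

Appendix B also shows that $DU(I/p)=-\kappa\,\mathrm{Id}$. Choose a closed Frobenius ball $\mathcal B\subset\mathcal S$ around $I/p$ on which $\|DU\|\le(1+\kappa)/2$. Choose $k$ such that $U^k(\mathcal S)$ lies in its interior. For large $N$, the map $U_N$ is a contraction of $\mathcal B$ into itself, and $U_N^k(\mathcal S)\subset\mathcal B$. This proves global convergence. The FP of $U_N$ tends to $I/p$, so $\varrho\to\kappa$, which completes (a).

For $\kappa>1$, part (b) follows from (3). Let $\kappa=1$. Apart from $-t$, the $d-1$ eigenvalues of $DF(M_*)$ then have sum $-(d-1)$. If $\varrho\le1$, they all equal $-1$, and
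$$\det DF(M_*)=(-1)^dt.\tag{5}$$
Fix the radii. The spanning configurations $(\theta_1,\dots,\theta_N)$ form a connected manifold, because the others have codimension at least two when $N>p$. Since $\mathrm{Id}-DF(M_*)$ is invertible, the left side of (5) is real analytic on this manifold. It vanishes when all $\theta_i$ are coordinate vectors, because then $r=p<d$. Hence (5) holds only on a null set. ∎

### C. Proof of Theorem III.3

Part (c) follows from Theorem III.1.

For the other parts, multiply the $\theta_i$ by independent $\chi_p$ variables to obtain i.i.d. standard Gaussian vectors $g_i$. After a common rescaling of the data, $x_i=e^{\eta_i/2}g_i$ with $\|\eta\|_\infty\to0$ in probability. For $u\in\mathbb R^N$, put
$$M(u)=\sum_ie^{u_i}g_ig_i^T,\qquad \Psi(u)_i=t\log\left(g_i^TM(u)^{-1}g_i\right)+\beta\eta_i .$$
Then $F(M(u))=M(\Psi(u))$. Every orbit of (2) therefore satisfies $M_k\propto M(u^k)$ for $k\ge1$, where $u^1_i=t\log(g_i^TM_0^{-1}g_i)+\beta\eta_i$ and $u^{k+1}=\Psi(u^k)$.

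We compare $\Psi$ with a deterministic map. Let $c=p/N$, and define $q=q(u)>0$ and $\tau_i=\tau_i(u)$ by
$$\tau_i=\frac{qe^{u_i}}{1+qe^{u_i}},\qquad\frac1N\sum_i\tau_i=c .$$
Then set
$$\Phi(u)_i=t\log\frac q{1+qe^{u_i}}.$$

Both maps act on $\mathbb R^N/\mathbb R\mathbf 1$. On this space we use two norms: the oscillation $\operatorname{osc}u=\max_iu_i-\min_iu_i$, and the empirical standard deviation $\operatorname{sd}u\le\operatorname{osc}u$. Up to scale, $T$ and $\Psi$ are the same two maps composed in opposite orders. Hence $\varrho$ is also the spectral radius of $D\Psi$ at its FP in the quotient.

The vector $-\nabla\log q$ is the probability vector proportional to $\tau_i(1-\tau_i)$, and its entries are at most $e^{\operatorname{osc}u}/N$. Consequently $\Phi$ is Lipschitz for both norms on each set $\{\operatorname{osc}u\le K\}$, with a constant independent of $N$. Moreover,
$$\operatorname{osc}\Phi(u)\le t\,(\max_i\tau_i)\operatorname{osc}u,\qquad\max_i\tau_i\le\min\left(1,ce^{\operatorname{osc}u}\right).\tag{6}$$

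**Proposition IV.4.** If $c\le1/2$ and $tc\le1$, then for every $u\in\mathbb R^N$,
$$\operatorname{osc}\Phi(\Phi(u))\le tc\,\operatorname{osc}u .$$

*Proof.* See Appendix C.

**Proposition IV.5.** Fix $K,\varepsilon>0$. There are constants $\delta,\delta_0,K_0>0$ such that the following hold w.h.p. The constant $\delta_0$ does not depend on $K$, and $K_0$ depends only on $\alpha$ and $\beta$.

* (P1) $\operatorname{sd}(\Psi(u)-\Phi(u))\le\varepsilon$ whenever $\operatorname{osc}u\le K$.
* (P2) $\operatorname{osc}(\Psi(u)-\Phi(u))\le\varepsilon$ whenever $\operatorname{osc}u\le K$ and $\operatorname{sd}u\le\delta$.
* (P3) $\operatorname{sd}(D\Psi(u)v)\le(t/\alpha+\varepsilon)\operatorname{sd}v$ for all $v$, whenever $\operatorname{osc}u\le\delta_0$.
* (P4) If $\alpha>2$, every orbit satisfies $\operatorname{osc}u^k\le K_0$ for all $k\ge3$.

*Proof.* See Appendix D.

Fix $\gamma\in(t/\alpha,1)$, so that $tc<\gamma$ for large $p$. By (P3), there is $\delta_0$ such that w.h.p. $\Psi$ is $\gamma$-Lipschitz for $\operatorname{sd}$ on the convex set $\mathcal C=\{\operatorname{osc}u\le\delta_0\}$. We may assume $\gamma e^{\delta_0}<1$.

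To prove (a), take $\delta$ from (P2) with $K=\delta_0$ and $\varepsilon=(1-\gamma e^{\delta_0})\delta_0$. By (P1), w.h.p. $\operatorname{sd}\Psi(0)\le(1-\gamma)\delta$. Together with (6), these bounds show that $\Psi$ maps $\mathcal C\cap\{\operatorname{sd}u\le\delta\}$ into itself. Every orbit in this set converges to the FP, and $\varrho\le\gamma$. W.h.p. the set contains $\eta$, which represents the sample covariance matrix. Since $\gamma$ is arbitrary, (3) gives the limit of $\varrho$.

To prove (b), take $K=K_0$. By (6) and Proposition IV.4, the $\Phi$-orbits starting in $\{\operatorname{osc}u\le K\}$ stay in $\{\operatorname{osc}u\le tK\}$. Let $L$ be a Lipschitz constant of $\Phi$ on the latter set for both norms. Choose $\varepsilon$ with $(L+1)\varepsilon<(1-\gamma)\delta_0$, take $\delta$ from (P2), and choose $n$ with $\gamma^nK\le\delta/2$.

Apply (P1), with a sufficiently small tolerance, over $2n$ consecutive steps. W.h.p., for every orbit and every $k\ge3$,
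$$\operatorname{sd}u^{k+2n}\le\operatorname{sd}\Phi^{2n}(u^k)+\delta/2\le\delta .$$
Thus (P2) applies to $u^k$ for all $k\ge2n+3$. With Proposition IV.4, it gives
$$\operatorname{osc}u^{k+2}\le\gamma\operatorname{osc}u^k+(L+1)\varepsilon .$$
Every orbit therefore stays in $\mathcal C$ from some time on. This includes the constant orbit issued from $\widehat M$. Since $\Psi$ contracts $\operatorname{sd}$ on $\mathcal C$, all orbits converge to that one. ∎

## V. Examples

The following examples are exact. No simulations are reported.

### A. Values of the thresholds

| $\beta$ | Admissible dimensions ($N\to\infty$) | Critical ratio $N/p$ ($p\to\infty$) |
|---|---|---|
| 2.5 | $p\ge2$ | 2 |
| 3 | $p\ge3$ | 2 |
| 4 | $p\ge5$ | 3 |
| 8 | $p\ge13$ | 7 |

In the dimension $p=3$ used for color images in [1], the large-sample threshold is $\beta=3.5$.

For $\beta=2.5$ and $1.5<\alpha<2$, the initialization matters. W.h.p. the recursion converges from the sample covariance matrix, while an open set of initializations leads to degenerate iterates.

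### B. Unfavorable samples

Take a spanning sample in which each vector is parallel to a coordinate axis. Then $r=p$, and the trace computation of Proposition IV.1 gives $\varrho\ge\beta-1>1$. By continuity, $\varrho>1$ for nearby samples satisfying $(H)$. Hence no condition on $N$ and $p$ alone guarantees convergence when $\beta>2$.

## VI. Conclusion

The value $\beta=2$ limits the FP algorithm of [1] for unfavorable samples, but typical samples allow much larger shape parameters. The threshold is $\beta=2+p/2$ for large elliptical samples in fixed dimension, and $N/p=\max(2,\beta-1)$ in the proportional regime. Both thresholds coincide with obstructions that hold for every sample in general position. The critical ratio itself, the regime where $p$ and $N/p$ both diverge, and the simultaneous update of $\beta$ are not treated here.

## Appendix A. Proofs of Propositions IV.1 and IV.2

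Give the symmetric matrices the inner product $\langle A,B\rangle_M=\operatorname{Tr}(M^{-1}AM^{-1}B)$. Differentiation yields
$$DF(M)[B]=-t\sum_iy_i^{t-1}\langle B,x_ix_i^T\rangle_M\,x_ix_i^T .$$
This operator is self-adjoint, negative definite on $\mathcal L$, and zero on the orthogonal complement of $\mathcal L$. Hence $T$ is a submersion into $\mathcal M$. By homogeneity, $DF(M)[M]=-tF(M)$. For $M\in\mathcal M$, the differential therefore induces an isomorphism $\mathcal L/\mathbb RM\to\mathcal L/\mathbb RF(M)$, so $T|_{\mathcal M}$ is a local diffeomorphism.

At $M_*$, the trace of the operator is
$$-t\sum_iy_i^{t+1}=-t\operatorname{Tr}\left(M_*^{-1}F(M_*)\right)=-tp .$$
The matrix $M_*$ is an eigenvector with eigenvalue $-t$. The differential of $T|_{\mathcal M}$ at $\widehat M$ is conjugate to the map induced on $\mathcal L/\mathbb RM_*$. This proves Proposition IV.1.

Next, let $M=\sum_iw_ix_ix_i^T$ with positive weights. Since $M\succeq w_ix_ix_i^T$, we have $y_i\le1/w_i$. For $j\in S_1$, condition $(H)$ provides a vector $v_j$ orthogonal to all $x_i$ with $i\in S_0$, such that $v_j^Tx_j=1$. By the Cauchy–Schwarz inequality,
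$$y_j\ge\frac1{v_j^TMv_j}\ge\frac1{C\max_{i\in S_1}w_i},$$
where $C$ bounds the sums $\sum_i(v_j^Tx_i)^2$. Therefore
$$L_1(M)\ge\frac{\min_{i\in S_0}w_i}{C\max_{i\in S_1}w_i}.$$
The same holds with $S_0$ and $S_1$ exchanged, which shows that $L_0$ is unbounded. Applying these bounds to the weights that define $F$ proves Proposition IV.2. ∎

## Appendix B. Proof of Proposition IV.3

**A ratio formula.** Let $\mathcal E_1,\dots,\mathcal E_p$ be standard exponential variables, independent of each other and of $g$. For a set $J$ of indices, put
$$Q_J=\frac12\sum_ka_kg_k^2+\sum_{j\in J}a_j\mathcal E_j,\qquad\mu_J(s)=\frac{\mathbb E\,Q_J^s}{\Gamma(s+1)}.$$
For nonempty $J$, this is finite when $s>-1$.

Weighting by $g_i^2$ changes the gamma variable $g_i^2/2$ of shape $1/2$ into one of shape $3/2$. Hence $a_i'$ is proportional to $1/\mu_i(t)$. For $l\notin J$ and $s>0$, integration by parts in $\mathcal E_l$ gives
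$$\mu_J(s)=\mu_{J\cup\{l\}}(s)-a_l\,\mu_{J\cup\{l\}}(s-1).\tag{7}$$
This is a form of the classical relations between Dirichlet averages [18].

Put $\nu_{ik}=\mu_{ik}(t)/\mu_{ik}(t-1)$ for $i\ne k$. By (7), $\mu_i(t)=\mu_{ik}(t-1)(\nu_{ik}-a_k)$. Thus $\nu_{ik}>\max(a_i,a_k)$ and
$$\frac{a_k'}{a_i'}=1+\frac{a_i-a_k}{\nu_{ik}-a_i}.\tag{8}$$
This proves that the order of the entries is reversed.

**A lower bound on $\nu_{ik}$.** Write $Q_{ik}=ZY$, where $Z=\frac12\|g\|^2+\mathcal E_i+\mathcal E_k$. The variable $Z$ is gamma with shape $p/2+2$ and is independent of $Y$, and $\mathbb EY=\langle a\rangle_{ik}$. Since $\mathbb EY^t\ge\mathbb EY\,\mathbb EY^{t-1}$,
$$\nu_{ik}=\frac{p/2+1+t}{t}\,\frac{\mathbb EY^t}{\mathbb EY^{t-1}}\ge\left(1+\frac1\kappa\right)\langle a\rangle_{ik}.\tag{9}$$
Equality holds when $a$ is constant. Together with (8) and orthogonal equivariance, this gives $DU(I/p)=-\kappa\,\mathrm{Id}$.

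**Lemma B.1.** If $i,j,k$ are distinct, $a_i$ is the largest entry of $a$, and $a_k\le a_j$, then $\nu_{ik}\le\nu_{ij}$.

*Proof.* In distribution, $Q_{ijk}=a_i\mathcal E_i+b(\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^{p+4}$ and $b$ is a quadratic form with $0\le b(\xi)\le a_i\|\xi\|^2/2$. Its density at $s$ is proportional to
$$\int\mathbf 1_{\{b(\xi)\le s\}}\exp\left(-\frac{s-b(\xi)}{a_i}-\frac{\|\xi\|^2}2\right)d\xi .$$
The integrand is log-concave in $(s,\xi)$. Marginals of log-concave functions are log-concave [19], so this density is log-concave.

Borell's inequality [20] states that, for a log-concave density $f$ on $(0,\infty)$, the function $s\mapsto\int x^sf(x)\,dx/\Gamma(s+1)$ is log-concave on $(-1,\infty)$. Write $\mu=\mu_{ijk}$. Applying (7) at $s=t$ and $s=t-1$, we obtain
$$\mu_{ij}(t)\mu_{ik}(t-1)-\mu_{ik}(t)\mu_{ij}(t-1)=(a_j-a_k)\left[\mu(t-1)^2-\mu(t)\mu(t-2)\right]\ge0 .$$
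This proves the lemma. ∎

**End of the proof.** We claim that there is $\nu>a_i$ such that
$$\left(1+\frac1\kappa\right)\langle a\rangle_{ij}\le\nu\le\nu_{ij},\qquad\frac{a_k'}{a_i'}\ge\frac{\nu-a_k}{\nu-a_i}\quad\text{for all }k.\tag{10}$$
The last inequality is an equality when $a_k=a_i$, so consider the other indices $k$.

If $a_i$ is the largest entry, take $\nu=\nu_{ij}$. Then $a_k\le a_j$, and Lemma B.1 gives $\nu_{ik}\le\nu$. The claim follows from (8) and (9).

If $a_i$ is the smallest entry, take $\nu=(1+1/\kappa)\langle a\rangle_{ij}$. Then $a_k\ge a_j$, and (9) gives $\nu_{ik}\ge\nu$. Since $a_i-a_k<0$, the claim again follows from (8).

Average (10) over $k$ with the weights defining $\langle\cdot\rangle_{ij}$, and use (8) for $k=j$. This gives
$$\frac{\langle a'\rangle_{ij}}{a_i'}\ge\frac{\nu-\langle a\rangle_{ij}}{\nu-a_i}\ge\frac{\langle a\rangle_{ij}}{\kappa(\nu-a_i)},\qquad\frac{|a_i'-a_j'|}{a_i'}\le\frac{|a_i-a_j|}{\nu-a_i}.$$
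Dividing the second inequality by the first proves (4). ∎

## Appendix C. Proof of Proposition IV.4

Assume that $u$ is not constant. Put $\tau_i=\tau_i(u)$ and $\tau_i'=\tau_i(\Phi(u))$. Both families have mean $c$. For some $\lambda>0$ depending on $u$,
$$\tau_i'=h(\tau_i),\qquad h(\tau)=\frac{\lambda(1-\tau)^t}{1+\lambda(1-\tau)^t}.$$
For fixed $\lambda$, this is the tree recursion of the hard-core model, and Case 1 below corresponds to its classical uniqueness regime [16]. Here $\lambda$ is determined by the two means and may lie outside that regime.

Let $a=\min_i\tau_i$, $b=\max_i\tau_i$ and $\ell(\tau)=\log(\tau/(1-\tau))$. Then
$$\operatorname{osc}u=\ell(b)-\ell(a),\qquad\operatorname{osc}\Phi(\Phi(u))=t\log\frac{1-h(b)}{1-h(a)}.\tag{11}$$

We have $h'=-th(1-h)/(1-\tau)$, and $h''$ has the sign of $t(1-2h)-1$. Thus $h$ is decreasing, first concave and then convex, where either part may be empty. Its lower convex envelope $\check h$ on $[a,b]$ therefore consists of a chord over some interval $[a,b_*]$, possibly a single point, followed by $h$ itself on $[b_*,b]$.

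Jensen's inequality gives $\check h(c)\le c$, while $\check h(a)=\max_i\tau_i'>c>a$. Hence $\check h(c_*)=c_*$ for some $c_*\in(a,c]$. In particular $c_*\le1/2$ and $tc_*\le1$. Define
$$J(\tau)=\log(1-h(\tau))-c_*\ell(\tau),\qquad\text{so that}\qquad J'(\tau)=\frac{t\tau h(\tau)-c_*}{\tau(1-\tau)}.$$
By (11), it suffices to prove $J(b)\le J(a)$.

**Case 1: $c_*\ge b_*$.** Then $h(c_*)=c_*$. By convexity of $\tau\mapsto(1-\tau)^{-t}$,
$$\frac{c_*}{h(\tau)}=c_*+(1-c_*)\left(\frac{1-c_*}{1-\tau}\right)^t\ge1+t(\tau-c_*)\ge t\tau .$$
Hence $J'\le0$ everywhere.

**Case 2: $c_*<b_*$.** For $\tau\in(b_*,b)$, we have $h(\tau)<c_*<\tau$. The tangent to $\check h$ at $\tau$ lies below $\check h$, so
$$c_*\ge h(\tau)\left[1+t\,\frac{1-h(\tau)}{1-\tau}(\tau-c_*)\right]\ge h(\tau)\left[1+t(\tau-c_*)\right]\ge t\tau h(\tau).$$
Thus $J(b)\le J(b_*)$. It remains to show that $J(b_*)\le J(a)$.

The chord passes through $(c_*,c_*)$. Hence, for some $\vartheta\in(0,1)$, both pairs $(a,b_*)$ and $(h(a),h(b_*))$ lie on the segment
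$$\left\{(s_1,s_2)\in(0,1)^2:\ \vartheta s_1+(1-\vartheta)s_2=c_*\right\}.$$
Parametrize this segment by $z=(1-s_1)/(1-s_2)$, which ranges over an open interval $\mathcal I$ containing $1$. Both $z$ and $s_2/s_1$ are increasing Möbius functions of $s_2-s_1$. Therefore $s_2/s_1=\omega(z)$ for an increasing Möbius function $\omega$, with $\omega(1)=1$ and $\omega'(1)=(1-c_*)/c_*$. Put
$$\varphi(z)=z^{c_*}\omega(z)^{c_*}=\exp\left(c_*[\ell(s_2)-\ell(s_1)]\right).$$
Then $\varphi$ is increasing on $\mathcal I$, and $\varphi(1)=\varphi'(1)=1$.

For $z$ in the upper half-plane, the argument of $\varphi(z)$ lies in $(0,2\pi c_*)$. Since $c_*\le1/2$, the function $\varphi$ is a Pick function, that is, it maps the upper half-plane analytically into itself. So does $-1/(\varphi-1)$.

The latter function is real and analytic on $\mathcal I$, except for a pole at $1$ with principal part $1/(1-z)$. In its Nevanlinna integral representation [21, Chapter II], the measure restricted to $\mathcal I$ is thus the unit mass at $1$. Removing this mass shows that
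$$z\longmapsto\frac1{z-1}-\frac1{\varphi(z)-1}\tag{12}$$
extends to a nondecreasing function on $\mathcal I$.

The two pairs have parameters
$$z_+=\frac{1-a}{1-b_*}>1,\qquad z_-=\frac{1-h(a)}{1-h(b_*)}<1 .$$
The definition of $h$ gives $\varphi(z_-)=z_+^{-tc_*}\in[1/z_+,1)$. Comparing (12) at $z_-$ and $z_+$, we obtain
$$\frac1{\varphi(z_+)-1}\le\frac1{z_+-1}+\frac1{1-z_-}-\frac1{1-1/z_+}=\frac1{1/z_--1}.$$
Hence $\varphi(z_+)\ge1/z_-$, which is the inequality $J(b_*)\le J(a)$. ∎

## Appendix D. Proof of Proposition IV.5

Here $C$ denotes constants depending only on $\alpha,\beta,K$, and only on $\alpha,\beta$ in the proofs of (P3) and (P4). In (P1)–(P3) we may take $\eta=0$, since $\|\eta\|_\infty\to0$. We represent $u$ by a vector of mean zero, so that $\|u\|_\infty\le\operatorname{osc}u$. The standard estimates on nets, Gaussian singular values and concentration used below can be found in [22].

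Let $G$ have rows $g_i^T$, and put $w_i=e^{u_i}$ and $W=\operatorname{diag}(w_i)$. Let $P(u)$ be the orthogonal projector onto the range of $W^{1/2}G$, and write $P=P(0)$. Then
$$\Psi(u)_i-\Phi(u)_i=t\log\frac{P(u)_{ii}}{\tau_i(u)},\qquad\frac{\partial\Psi_i}{\partial u_j}=-t\,\frac{P(u)_{ij}^2}{P(u)_{ii}}.\tag{13}$$

**Preliminary estimates.** Let $\mathcal G$ be the set of $N\times p$ matrices whose singular values lie in $[\sigma\sqrt N,3\sqrt N]$, where $\sigma=(1-\alpha^{-1/2})/2$. Then $\mathbb P(G\notin\mathcal G)\le2e^{-N/C}$.

Suppose that $Z(G)\in[0,1]$ is $L$-Lipschitz on $\mathcal G$ for the Frobenius norm. Gaussian concentration, applied to a Lipschitz extension with values in $[0,1]$, gives
$$\mathbb P\left(G\in\mathcal G,\ Z>\mathbb EZ+\mathbb P(G\notin\mathcal G)+s\right)\le e^{-s^2/(2L^2)}.\tag{14}$$

The projectors $P,P'$ onto the ranges of two full-rank matrices $G,G'$ satisfy $(I-P')P=(I-P')(G-G')G^+$, where $G^+$ is the pseudoinverse. They also satisfy $\|P-P'\|_F=\sqrt2\|(I-P')P\|_F$ and $\|P-P'\|=\|(I-P')P\|$. It follows that $P(u)$ is a $C/\sqrt N$-Lipschitz function of $G\in\mathcal G$ for the Frobenius norms when $\|u\|_\infty\le K$, and that
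$$\|P(u)-P\|\le\|W^{1/2}-I\|.\tag{15}$$

Finally, for every $\varepsilon_1>0$ there is $s>0$ such that w.h.p. the principal submatrices of $P$ satisfy
$$\|P_{SS}-cI\|\le\varepsilon_1\quad\text{whenever }|S|\le sN.\tag{16}$$
Indeed, for a unit vector $v$, the variable $v^TPv$ has the beta law with parameters $p/2$ and $(N-p)/2$. It differs from $c$ by more than $\varepsilon_1/2$ with probability at most $2e^{-\varepsilon_1^2N/C}$. The $1/4$-nets of all the relevant spheres contain at most $\binom N{\lfloor sN\rfloor}9^{sN}$ points in total. A union bound proves (16) for small $s$.

**Proof of (P1).** First fix $u$ with $\|u\|_\infty\le K$. We use the leave-one-out identity familiar from the study of scatter estimators [17]:
$$P(u)_{ii}=\frac{w_iq_i}{1+w_iq_i},\qquad q_i=g_i^TM_{-i}^{-1}g_i,\qquad M_{-i}=M(u)-w_ig_ig_i^T .$$
W.h.p. $\|M_{-i}^{-1}\|\le C/N$ for all $i$. Since $g_i$ is independent of $M_{-i}$, Bernstein's inequality gives $\max_i|q_i-\operatorname{Tr}M_{-i}^{-1}|\to0$ in probability. By interlacing, $|\operatorname{Tr}M_{-i}^{-1}-\operatorname{Tr}M(u)^{-1}|\le C/N$. Thus $\max_iq_i-\min_iq_i\to0$.

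Since $\sum_iP(u)_{ii}=p$, the number $q(u)$ lies between $\min_iq_i$ and $\max_iq_i$. Consequently
$$Z_u=\left(\frac1N\sum_i\left(P(u)_{ii}-\tau_i(u)\right)^2\right)^{1/2}$$
satisfies $\mathbb EZ_u\to0$, uniformly over deterministic $u\in[-K,K]^N$.

The function $Z_u$ is $C/N$-Lipschitz on $\mathcal G$. By (14), for fixed $\zeta>0$ and large $N$,
$$\mathbb P(G\in\mathcal G,\ Z_u>\zeta)\le e^{-\zeta^2N^2/C}.$$
The cube $[-K,K]^N$ has a $\zeta$-net for $\|\cdot\|_\infty$ with at most $(1+2K/\zeta)^N$ points. Moving $u$ by $\zeta$ in this norm changes $P(u)_{ii}$ and $\tau_i(u)$ by factors at most $e^{2\zeta}$. Hence $\sup_uZ_u\to0$ in probability. By (16), both $P(u)_{ii}$ and $\tau_i(u)$ are w.h.p. at least $ce^{-2K}/2$. The first identity in (13) now gives (P1).

**Proof of (P2).** Let $\|u\|_\infty\le K$ and $\operatorname{sd}u\le\delta$. Fix $i$, and put $S=\{i\}\cup\{j:|u_j|>\sqrt\delta\}$, so that $|S|\le1+\delta N$. Let $\tilde u$ equal $u$ on $S$ and zero elsewhere. Then $|\Psi(u)_i-\Psi(\tilde u)_i|\le t\sqrt\delta$.

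The matrix $Y=GM(\tilde u)^{-1}G^T$ satisfies $Y+P(\tilde W-I)Y=P$, where $\tilde W=\operatorname{diag}(e^{\tilde u_j})$. Restricting this identity to $S$ gives
$$Y_{SS}=\left(P_{SS}^{-1}+W_{SS}-I\right)^{-1}.$$
On the event (16), with $\varepsilon_1$ small and $\delta<s/2$, it follows that
$$\left|Y_{ii}-\frac{q(0)}{1+q(0)w_i}\right|\le C\varepsilon_1,\qquad q(0)=\frac c{1-c}.$$
The gradient bound of Section IV-C gives $|\log q(u)-\log q(0)|\le C\delta$. Since $\Psi(\tilde u)_i=t\log Y_{ii}$, we obtain
$$|\Psi(u)_i-\Phi(u)_i|\le C(\varepsilon_1+\sqrt\delta)$$
simultaneously for all such $u$ and $i$. Choosing $\varepsilon_1$ and then $\delta$ small proves (P2).

**Proof of (P3).** We have (13), (15), (16) and the inequality $\|A\circ B\|\le\|A\|\|B\|$. Since $P\circ P$ is positive semidefinite, it therefore suffices to show that, w.h.p., $v^T(P\circ P)v\le c^2+o(1)$ uniformly over unit vectors $v\perp\mathbf 1$. Put
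$$\Xi=P\circ P-c^2I-\frac{c(1-c)}N\mathbf 1\mathbf 1^T,\qquad\text{so that }\|\Xi\|\le2 .$$
We show that, for each $\zeta\in(0,1)$, w.h.p. $v^T\Xi v\le C\zeta$ for all $\|v\|\le1$.

By (16), $\max_i|P_{ii}-c|$ and $\max_{i\ne j}|P_{ij}|$ tend to zero in probability. Also $\sum_{j\ne i}P_{ij}^4\le\max_{j\ne i}P_{ij}^2$. Hence the largest Euclidean norm of a row of $\Xi$ tends to zero.

Fix $b>0$. The entries of $v$ exceeding $b$ in absolute value have total $\ell_1$ norm at most $1/b$. Deleting them changes $v^T\Xi v$ by $o(1)$, uniformly in $v$. It remains to consider
$$\mathcal V=\{v:\|v\|\le1,\ \|v\|_\infty\le b\}.$$

For $v\in\mathcal V$, the function
$$Z_v=\|P\operatorname{diag}(v)P\|_F=\left(v^T(P\circ P)v\right)^{1/2}$$
takes values in $[0,1]$ and is $Cb/\sqrt N$-Lipschitz on $\mathcal G$. Exchangeability, the identity $\sum_jP_{ij}^2=P_{ii}$, and $\mathbb EP_{11}^2=c^2+o(1)$ give $\|\mathbb E\,\Xi\|\to0$. Since $\mathbb EZ_v\le(\mathbb EZ_v^2)^{1/2}$, inequality (14) yields, for large $N$,
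$$\mathbb P\left(G\in\mathcal G,\ v^T\Xi v>C\zeta\right)\le\exp\left(-\frac{\zeta^2N}{Cb^2}\right).$$
The set $\mathcal V$ has a Euclidean $\zeta$-net with at most $(3/\zeta)^N$ points. For small $b$, a union bound over this net and the bound $\|\Xi\|\le2$ complete the proof.

**Proof of (P4).** Let $n=\lfloor N/2\rfloor$. There is $s>0$ such that w.h.p.
$$\sum_{i\in S}g_ig_i^T\succeq sN\,I\quad\text{for all }|S|=n.\tag{17}$$
To see this, let $G_S$ consist of the rows indexed by $S$. Suppose that $G\in\mathcal G$ and $\|G_Sv\|\le\zeta\sqrt N$ for a unit vector $v$. Then $\|G_Sv_0\|\le4\zeta\sqrt N$ for some $v_0$ in a $\zeta$-net of the sphere. For fixed $S$ and $v_0$, this event has probability at most $(C\zeta)^n$. The union bound is $2^N(3/\zeta)^p(C\zeta)^n$. It tends to zero for small $\zeta$, because $(n-p)/N\to1/2-1/\alpha>0$.

Work on the event where (17) holds, $G\in\mathcal G$, and $e^{\beta\eta_i}$ and $\|g_i\|^2/p$ lie in $[1/2,2]$ for all $i$. Given any $M\in\mathcal D$, put $A=M^{-1}/\operatorname{Tr}M^{-1}$ and $z_i=g_i^TAg_i$. The next iterate is proportional to
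$$M'=\sum_ie^{\beta\eta_i}z_i^t\,g_ig_i^T .$$
By (17), any $n$ of the $z_i$ have sum at least $sN$. Thus fewer than $n$ of them are below $s$, and at least $n$ of them are at least $s$. A second application of (17) gives
$$M'\succeq\tfrac12s^{t+1}N\,I.\tag{18}$$

Since $\sum_iz_i\le9N$, at most $p/2$ of the $z_i$ exceed $18N/p$. Hence $M'$ is the sum of a matrix of norm at most $CN$ and a matrix of rank at most $p/2$. At least $p/2$ of its eigenvalues are therefore at most $CN$. With (18), this shows that $A'=M'^{-1}/\operatorname{Tr}M'^{-1}$ satisfies $\|A'\|\le C/p$.

All the numbers $g_i^TA'g_i$ are then at most $C$. The following iterate $M''$ has norm at most $CN$ and also satisfies (18). Thus $M_k$ has condition number at most $C$ for every $M_0$ and every $k\ge2$. The ratios of the numbers $g_i^TM_k^{-1}g_i$ are consequently bounded, which gives $\operatorname{osc}u^{k+1}\le K_0$. ∎
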